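# Policy-Gradient Transfer without Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the policy gradients of a plant and a simulator differ by at most a constant multiple of the model error if the process noise is degenerate or absent. The simulator is a smooth partially observed nonlinear system, and the plant is an arbitrary causal perturbation of it. A Gaussian policy controls both through one estimator, which either forgets its past inputs or is any measurable recursion with dithered inputs. We identify an exact threshold in terms of the discount $\gamma$ and the mean growth rate $\rho$ of the state perturbations that the inputs cannot cancel. The linear bound holds if $\gamma\rho<1$ and fails if $\gamma\rho>1$, and closed-loop stability is not required. For accessible real-analytic simulators on a bounded region, a generic class, the discrepancy is at most a constant times the on-policy root-mean-square one-step error divided by $(1-\gamma)^2$, uniformly as the process noise vanishes. Examples show that neither analyticity nor the estimator condition can be dropped.

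## I. Introduction

A small policy update computed in a simulator improves the plant when the two policy gradients are close relative to their size. Wang and Ren [1] proved that, under a shared estimator and common nondegenerate Gaussian noise, the gradients differ by $O(\kappa/(1-\gamma)^2)$, where $\kappa$ is the model error in units of the noise standard deviation. They point out that this bound diverges as the noise vanishes and has no matching lower bound. In their scalar experiment, the measured discrepancy barely moves while the noise covariances change by a factor of 64. Many simulators have no process noise at all, and we determine when their gradients transfer.

Relative-entropy comparisons, such as those in [1] and [2], need noise in every state direction. Return bounds that allow deterministic dynamics propagate errors with Lipschitz constants. The discount times a Lipschitz constant must be below one in [3], and a constant of $1+O(1-\gamma)$ is allowed in [4]. For deterministic policies, $\gamma L_f(1+L_\pi)<1$ is assumed in [5], where the opposite regime is left open. Expansion faster than $1/\gamma$ is associated with fractal objectives in [6]. The closest methods come from the ergodic theory of degenerate noise. A change of initial state is absorbed by a Tikhonov-regularized shift of the noise in [7], and by a coupling based on linearized controllability in [8]. Related couplings give stability and sensitivity results in [9], and stationary linear response follows from a spectral gap in [10]. We take the regularized shift from [7], [8]. We are not aware of an earlier exact threshold for model-error amplification under a stochastic policy, or of a linear gradient bound for expanding nonlinear systems without process noise.

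Without process noise, the plant and simulator trajectory laws can be mutually singular, and trajectories driven by the same random numbers can separate exponentially. We instead alter the simulator's exploration noise so that its trajectory follows the plant, and we pay for the alteration with a likelihood ratio. The alteration depends on future inputs, so it has a Jacobian, while the model errors and the estimator may be merely measurable. We therefore correct errors one block after they occur, using only simulator derivatives, and keep the estimator's noisy inputs identical in the two runs.

The aim of this paper is to characterize linear gradient transfer when the policy may be the only source of randomness in the dynamics. First, we show that the worst-case amplification of model error grows at the exponential rate $\max\{1,\rho\}$, with matching upper and lower bounds (Theorems 1 and 2). Second, we show that accessible analytic simulators have no exponential amplification, however chaotic the closed loop is, and that they recover the horizon dependence of [1] (Theorem 3). Third, we show that an estimator that is exact in the simulator can destroy transfer, and that dithering its inputs restores it.

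## II. Problem Formulation

### A. Simulator, plant and estimator

The simulator $\widehat M$ evolves by
$$
\begin{gathered}
z_t=\mu_\theta(m_t)+\xi_t,\qquad x_{t+1}=f(x_t,z_t),\\
y_t=h(x_t,z_t),\qquad o_t=g(x_t,z_t)+v_t,\qquad m_{t+1}=F(m_t,y_t,o_t).
\end{gathered}\tag{1}
$$
Here $x_t\in\mathbb R^{n_x}$ is the state, $z_t\in\mathbb R^{n_z}$ is the latent input, and $\xi_t,v_t$ are independent standard Gaussian vectors. The estimator $F$ is a Borel map with memory $m_t$ in a standard Borel space $\mathcal M$. It receives a raw signal $y_t$ and a noisy signal $o_t$, either of which may be absent. Write $Z_t=(x_t,m_t)$.

Scaling and squashing of the action are part of $f$. Process noise, if present, occupies coordinates of $z$ on which $\mu_\theta$ vanishes. Measurements of $x_{t+1}$ and copies of the action are functions of $(x_t,z_t)$, so either signal can carry them. Coordinates of $o$ on which $g$ vanishes supply noise of any covariance that $F$ can add to $y$.

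**Assumption 1 (Simulator).** For some $L\ge1$, the map $f$ is $C^2$ with first and second derivatives bounded by $L$, and $h,g$ are $L$-Lipschitz. The initial state lies in $X\times\mathcal M$, where $X$ is closed and $f(X\times\mathbb R^{n_z})\subseteq X$.

The choice $X=\mathbb R^{n_x}$ is allowed. The plant $M$ has the same initial law and obeys (1) with errors $d_t=(d_t^x,d_t^y,d_t^o)$ added to $f,h,g$. Each $d_t$ is an arbitrary $\theta$-independent Borel function of $(\zeta,Z_0,z_{\le t},o_{<t})$, where $\zeta$ is a random seed and $(\zeta,Z_0)$ is independent of the Gaussian noises. This includes discontinuous errors, unmodeled dynamics and plant noise that the simulator omits. Let $\mathcal F_t=\sigma(\zeta,Z_0,\xi_{<t},v_{<t})$.

### B. Actor

**Assumption 2 (Actor and estimator).** The mean $\mu_\theta(m)$ is Borel in $m$ and $C^1$ in $\theta$. It and its Jacobian $A_\theta(m)=\nabla_\theta\mu_\theta(m)$ are bounded in norm by $L$. For some $\lambda\in(0,1)$, any two estimator runs with the same initial memory and the same sequence $(o_j)$ satisfy
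$$
\|\mu_\theta(m_t)-\mu_\theta(m_t')\|+\|A_\theta(m_t)-A_\theta(m_t')\|
\le L\sum_{j<t}\lambda^{t-1-j}\|y_j-y_j'\|.\tag{2}
$$

If $\mu_\theta$ and $A_\theta$ are Lipschitz, (2) holds for state feedback, finite windows, stable linear observers and contracting recurrent networks. If there is no raw signal, (2) is void and every Borel estimator is allowed. This case is obtained by adding Gaussian dither to each noiseless estimator input, including its copy of the action. A similar smoothing of policy inputs is used in [11].

### C. Reward and objective

A reward $r_t$ is *admissible* if it is a Borel function of $\omega_t=(x_j,z_j)_{j\le t}$ and $(m_0,o_{<t})$, is bounded in absolute value by one, and is 1-Lipschitz in $\omega_t$ for the Euclidean norm. Bounded Lipschitz stage rewards are admissible after scaling. For $\gamma\in(0,1)$ and $E\in\{M,\widehat M\}$, define
$$
J_E=\sum_{t\ge0}\gamma^t\,\mathbb E_E r_t,\qquad
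\epsilon_j^2=\mathbb E_M\|d_j\|^2,\qquad
\mathcal E^2=(1-\gamma)\sum_{j\ge0}\gamma^j\epsilon_j^2 .
$$

Only the Gaussian factors for $z_j$ in the history density depend on $\theta$. Since $\mu_\theta$ and $A_\theta$ are bounded, differentiation under the integral, as in [1, Lemma 1], gives for every bounded reward
$$
\nabla\mathbb E_E r_t=\mathbb E_E[r_tS_t],\qquad S_t=\sum_{j\le t}A_\theta(m_j)^\top\xi_j.\tag{3}
$$
Each coordinate of $S_t$ is sub-Gaussian with variance proxy $L^2(t+1)$. Hence its $L^q$ norm is $O(\sqrt{t+1})$ for each finite $q$, and $J_E$ can be differentiated termwise. We now fix $\theta$ and omit it.

## III. The Transfer Threshold

In this section, we define the rate $\rho$ and prove that it decides whether transfer is linear.

### A. The residual growth rate

Let $f^k(x,\mathbf z)$ be the simulator state after the inputs $\mathbf z=(z_0,\dots,z_{k-1})$. Its Jacobians are $\Phi_k=\partial_xf^k$ and the controllability matrix $\mathcal C_k=\partial_{\mathbf z}f^k$. For $\beta\ge0$ put
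$$
[w]_\beta=\min_{\mathbf a}\big(\|w-\mathcal C_k\mathbf a\|^2+\beta\|\mathbf a\|^2\big)^{1/2},\qquad
N_{k,\beta}(x,\mathbf z)=\max_{\|\delta\|=1}[\Phi_k\delta]_\beta .
$$
Thus $N_{k,\beta}$ measures what remains of a unit state perturbation after the best input correction, with a small charge for that correction. The map $[\cdot]_\beta$ is a seminorm and $N_{k,\beta}\le L^k$. For $\beta>0$ we have $N_{k,\beta}^2=\|\beta\Phi_k^\top(\beta I+\mathcal C_k\mathcal C_k^\top)^{-1}\Phi_k\|$, which decreases to $N_{k,0}^2$ as $\beta\downarrow0$.

With $\widehat{\mathbb E}_Z$ the simulator expectation from $Z$, define
$$
\nu_p(k,\beta)=\sup_{Z\in X\times\mathcal M}\big(\widehat{\mathbb E}_ZN_{k,\beta}^p\big)^{1/p},\qquad
\rho_p=\inf_{k\ge1,\ \beta>0}\nu_p(k,\beta)^{1/k},\qquad \rho=\rho_1.\tag{4}
$$
Since $\rho\le\rho_p\le\rho^{1/p}L^{1-1/p}$, we have $\rho_p\to\rho$ as $p\downarrow1$. Also $\rho_p\le\sup\|\partial_xf\|$, and $\rho_p=0$ under nondegenerate additive process noise.

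We use two facts about a simulator run of length $k$ from $Z=(x,m)$. First, prescribing the signals $(\mathbf z,\mathbf o)$ determines the trajectory, and hence the noise vector
$$
\mathbf n_Z(\mathbf z,\mathbf o)=\big(z_j-\mu(m_j),\ o_j-g(x_j,z_j)\big)_{j<k}.
$$
The density of $(\mathbf z,\mathbf o)$ is $\mathsf q_Z=\varphi(\mathbf n_Z)$, where $\varphi$ is the standard Gaussian density. By Assumptions 1 and 2, $\mathbf n_Z$ is Lipschitz in $(x,\mathbf z)$, uniformly in $(m,\mathbf o)$.

Second, the likelihood ratio relative to the run with $\mu\equiv0$ has second moment at most $e^{kL^2}$. If $\mathbb E_0$ denotes expectation over standard Gaussian $\mathbf z$, then for $\Gamma\ge0$
$$
\widehat{\mathbb E}_Z\Gamma(\mathbf z)\le e^{kL^2/2}(\mathbb E_0\Gamma^2)^{1/2}.\tag{5}
$$

**Proposition 1 (Removing the charge).** *If $X$ is compact, or if the derivative of $f$ does not depend on $x$, then*
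$$
\rho_p=\inf_k\nu_p(k,0)^{1/k}.\tag{6}
$$

*Proof.* Fix $k$ and let $G_\beta(x)=\sup_m\widehat{\mathbb E}_{(x,m)}N_{k,\beta}^p$. Applying (5) to $N_{k,\beta}^p-N_{k,0}^p$ shows that $G_\beta(x)\downarrow G_0(x)$. In the second case the convergence is uniform, because $N_{k,\beta}$ does not depend on $x$.

In the first case, $G_\beta$ is continuous for $\beta>0$. Indeed, $N_{k,\beta}$ is continuous in $x$ uniformly in $\mathbf z$, and $\mathsf q_{(x,m)}$ is $L^1$-continuous in $x$ uniformly in $m$. Let $G_*=\lim_{\beta\downarrow0}\max_XG_\beta$. The nested nonempty compact sets $\{G_\beta\ge G_*\}$ have a common point, so $\sup_XG_0=G_*$. ∎

Note that for a linear simulator, (6) is the spectral radius of the uncontrollable part. In particular, $\rho=0$ for a controllable linear system, however unstable.

### B. Shadowing the plant in the simulator

Fix $p\in(1,2]$, $k\ge1$, $\beta>0$ and numbers $\bar\nu,\bar\rho$ with
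$$
\nu_p(k,\beta)\le\bar\nu<\bar\rho^{\,k},\qquad \lambda<\bar\rho.\tag{7}
$$
Constants $C$ depend only on these numbers, $L$, $\lambda$ and the dimensions. We write $\mathbb P$ and $\mathbb E$ for the plant law, and $\|\cdot\|_p$ for its $L^p$ norm. Block $b$ consists of the times $bk\le j<(b+1)k$. For $B\ge1$ set
$$
\bar d_b=\sum_{j\in\text{block }b}\|d_j\|,\qquad
\alpha_b=\sum_{i<b}\bar\rho^{\,k(b-1-i)}\|\bar d_i\|_p,\qquad
\Lambda^p=\sum_{b\le B}\alpha_b^p .
$$

**Lemma 1 (Weighted shadowing).** *There is $\eta\in(0,1]$, depending on the same quantities as $C$, with the following property. If $\|d_j\|\le\eta$ for all $j$, then the plant's probability space carries a trajectory $(x_j',z_j',m_j',o_j')_{j<Bk}$ from $Z_0$, a weight $W>0$ with $\mathbb EW=1$, and an event $G$ such that:*

1. *Under $\mathbb P'=W\cdot\mathbb P$, the primed trajectory is a simulator run.*
2. *$\|W-1\|_p\le C\Lambda$ and $\mathbb P(G^c)+\mathbb P'(G^c)\le C\Lambda^p$.*
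3. *On $G$ we have $W\le3/2$ and $o_j'=o_j$. Moreover, $\sum_{j<Bk}\mathbb E[\mathbf 1_G\Delta_j^p]\le C\Lambda^p$, where*
$$
\Delta_j=\|x_j-x_j'\|+\|z_j-z_j'\|+\|\mu(m_j)-\mu(m_j')\|+\|A(m_j)-A(m_j')\|.
$$

*Proof.* **Construction.** Start from $Z_0'=Z_0$ and $W_0=1$. At the start of block $b$ define
$$
\delta_b=x_{bk}-x_{bk}',\qquad
\ell_b=\sum_{j<bk}\lambda^{bk-1-j}\|y_j-y_j'\|,\qquad
e_b=\|\delta_b\|+c\,\ell_b .
$$
We will choose $c\in(0,1]$ first and $\eta$ afterwards. Until $\eta$ is chosen, constants do not depend on it.

Let $\sigma$ be the first $b$ with $e_b>\eta$ or $|W_b-1|>1/2$. From block $\sigma$ on, run the primed trajectory by (1) with the noises $(\xi_j,v_j)$ and keep the weight constant. Put $e_b=0$ for $b>\sigma$.

In a block $b<\sigma$, let $(\mathbf z,\mathbf o)$ be the plant's signals and let $Z'=(x',m')$ be the primed starting state. The primed trajectory is the simulator trajectory from $Z'$ with prescribed signals $(T\mathbf z,\mathbf o)$, where
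$$
T\mathbf z=\mathbf z+K(x',\mathbf z)\delta_b,\qquad
K=(\beta I+\mathcal C_k^\top\mathcal C_k)^{-1}\mathcal C_k^\top\Phi_k .
$$
The map $K$ is $C^1$, and both $K$ and $\partial_{\mathbf z}K$ are bounded. For small $\eta$ we therefore have $\|\partial T-I\|\le C\|\delta_b\|\le1/2$, so $T$ is a $C^1$ diffeomorphism of $\mathbb R^{kn_z}$.

Given $\mathcal F_{bk}$, the plant's signals have density $\mathsf p=\varphi(\mathbf n)$, where $\mathbf n$ lists the noises $(\xi_j,v_j)$ of the block. Put
$$
U=\frac{\mathsf q_{Z'}(\mathbf z,\mathbf o)}{\mathsf p(\mathbf z,\mathbf o)},\qquad
V=\frac{\mathsf q_{Z'}(T\mathbf z,\mathbf o)\det\partial T(\mathbf z)}{\mathsf q_{Z'}(\mathbf z,\mathbf o)},\qquad
W_{b+1}=W_bUV .
$$
A change of variables gives $\mathbb E[UV\,\Gamma(T\mathbf z,\mathbf o)\mid\mathcal F_{bk}]=\int\Gamma\,\mathsf q_{Z'}$ for bounded $\Gamma$. Thus $(W_b)$ is a martingale. With $W=W_B$, the primed trajectory after time $bk$ is a simulator run under $\mathbb P'(\cdot\mid\mathcal F_{bk})$. This proves claim 1.

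**Pathwise estimates.** For $j$ in a block $b<\sigma$, the Lipschitz bounds give
$$
\|x_j-x_j'\|+\|z_j-z_j'\|+\|y_j-y_j'\|+\|\delta_{b+1}\|\le C_0(\|\delta_b\|+\bar d_b),\tag{8}
$$
where $C_0$ does not depend on $c$. Fix $c$ so that $\bar\nu+ckC_0<\bar\rho^{\,k}$. The two estimators have received the same noisy signals, so (2) gives
$$
\Delta_j\le C(e_b+\bar d_b).\tag{9}
$$
The same estimates hold if the primed block is driven by $(\mathbf z,\mathbf o)$ instead of $(T\mathbf z,\mathbf o)$.

**Size of the weight.** Let $\|\cdot\|_{p,b}$ be the $L^p$ norm conditional on $\mathcal F_{bk}$. Write $\mathbf n_{Z'}(\mathbf z,\mathbf o)=\mathbf n+\mathbf s$. By the preceding estimates, $\|\mathbf s\|\le C(e_b+\bar d_b)\le C$.

List the $2k$ noise vectors $n_i$ in the order in which they are drawn. The corresponding shift $s_i$ is determined before $n_i$, and
$$
U=\prod_{i=1}^{2k}U_i,\qquad U_i=\exp\big(-s_i^\top n_i-\tfrac12\|s_i\|^2\big).
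$$
Given the preceding draws, $U_i$ has fourth moment at most $C$, and $U_i-1$ has second moment $e^{\|s_i\|^2}-1\le C\|s_i\|^2$. Successive conditioning gives $\|U\|_{4,b}\le C$. Applied to the identity $U-1=\sum_i(U_i-1)\prod_{l>i}U_l$, it also gives
$$
\|U-1\|_{p,b}\le C(e_b+\|\bar d_b\|_{p,b})\le C\eta.\tag{10}
$$
Since $\mathbf n_{Z'}$ is Lipschitz in $\mathbf z$, we have $|\log V|\le C\|\delta_b\|(1+\|\mathbf n\|)$. Hence $\|V-1\|_{4,b}\le C\|\delta_b\|$, and Hölder's inequality gives
$$
\|UV-1\|_{p,b}\le C(e_b+\|\bar d_b\|_{p,b}).\tag{11}
$$

**Error recursion.** The plant ends the block within $C\bar d_b$ of $f^k(x'+\delta_b,\mathbf z)$. Taylor expansion at $(x',\mathbf z)$ gives
$$
\|\delta_{b+1}\|\le\|(\Phi_k-\mathcal C_kK)\delta_b\|+C\|\delta_b\|^2+C\bar d_b
\le(N_{k,\beta}+C\eta)\|\delta_b\|+C\bar d_b,
$$
because $K\delta_b$ is the minimizer in $[\Phi_k\delta_b]_\beta$. The primed state stays in $X$, so (10) yields
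$$
\mathbb E[N_{k,\beta}^p\mid\mathcal F_{bk}]\le\mathbb E[UN_{k,\beta}^p\mid\mathcal F_{bk}]+C\eta\le\bar\nu^p+C\eta .
$$
By (8), $\ell_{b+1}\le\lambda^k\ell_b+kC_0(\|\delta_b\|+\bar d_b)$. Now choose $\eta$ so that $(\bar\nu^p+C\eta)^{1/p}+C\eta+ckC_0\le\bar\rho^{\,k}$. On $\{b<\sigma\}$ we obtain
$$
\|e_{b+1}\|_{p,b}\le\bar\rho^{\,k}e_b+C\|\bar d_b\|_{p,b}.
$$
Since $e_0=0$, and $e_{b+1}=0$ on $\{b\ge\sigma\}$, induction gives
$$
\|e_b\|_p\le C\alpha_b.\tag{12}
$$

**Summation.** For martingale differences $Y_b$ and $1\le p\le2$, the von Bahr–Esseen inequality [12] states that $\mathbb E|\sum Y_b|^p\le2\sum\mathbb E|Y_b|^p$. Apply it to $W_{b+1}-W_b=\mathbf 1_{\{b<\sigma\}}W_b(UV-1)$. Here $W_b\le3/2$ and $\|\bar d_b\|_p\le\alpha_{b+1}$, so (11) and (12) give $\|W-1\|_p\le C\Lambda$.

Let $G=\{\sigma>B\}$. On $G^c$, either $|W-1|>1/2$ or $e_b>\eta$ for some $b\le B$. Markov's inequality gives $\mathbb P(G^c)\le C\Lambda^p$, and then
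$$
\mathbb P'(G^c)\le\mathbb P(G^c)+\|W-1\|_p\,\mathbb P(G^c)^{1-1/p}\le C\Lambda^p .
$$
This proves claim 2. Claim 3 follows from the construction, (9) and (12). ∎

### C. From shadowing to gradients

Define
$$
\mathrm{Gap}_t=|\mathbb E_Mr_t-\mathbb E_{\widehat M}r_t|
+\frac{\|\nabla\mathbb E_Mr_t-\nabla\mathbb E_{\widehat M}r_t\|}{\sqrt{t+1}} .
$$

**Theorem 1 (Linear transfer).** *Under Assumptions 1 and 2, the following hold with constants independent of the plant, the initial law, the admissible rewards and $t$.*

*(a) For every $\bar\rho>\max\{1,\rho\}$, we have $\mathrm{Gap}_t\le C\sum_{j<t}\bar\rho^{\,t-j}\epsilon_j$. Consequently, if $\gamma\rho<1$, then*
$$
|J_M-J_{\widehat M}|+\|\nabla J_M-\nabla J_{\widehat M}\|\le C_\gamma\,\mathcal E .
$$

*(b) If $\rho_2<1$, then $\mathrm{Gap}_t\le C(\sum_{j<t}\epsilon_j^2)^{1/2}$. Consequently, with $C$ independent of $\gamma$,*
$$
|J_M-J_{\widehat M}|\le\frac{C\,\mathcal E}{(1-\gamma)^{3/2}},\qquad
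\|\nabla J_M-\nabla J_{\widehat M}\|\le\frac{C\,\mathcal E}{(1-\gamma)^2}.\tag{13}
$$

*Proof.* For (a), choose $p\in(1,2]$ with $\rho_p<\bar\rho$. For (b), choose $p=2$ and $\max\{\rho_2,\lambda\}<\bar\rho<1$. In both cases (7) holds for some $k,\beta,\bar\nu$.

Fix $t$. Set the errors to zero from time $t$ on, and also from the first time that $\|d_j\|>\eta$. This changes $(r_t,S_t)$ only on an event of probability at most $\eta^{-2}\sum_{j<t}\epsilon_j^2$. By (3) and Cauchy–Schwarz, it changes $\mathrm{Gap}_t$ by at most $C(\sum_{j<t}\epsilon_j^2)^{1/2}$, which both assertions allow. It increases no $\epsilon_j$. We may therefore apply Lemma 1 with $B=\lfloor t/k\rfloor+1$.

Write $r,S$ for the plant's reward and score at time $t$. Write $r',S'$ for the primed ones, with $\xi_j'=z_j'-\mu(m_j')$. The gradient difference is $\mathbb E[rS-Wr'S']$, and
$$
\begin{aligned}
rS-Wr'S'={}&\mathbf 1_{G^c}(rS-Wr'S')\\
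&+\mathbf 1_G\big[(1-W)rS+Wr(S-S')+W(r-r')S'\big].
\end{aligned}\tag{14}
$$
Let $p'\ge2$ be the conjugate exponent. The $L^{p'}$ norms of $S$ under $\mathbb P$ and of $S'$ under $\mathbb P'$ are at most $C\sqrt{t+1}$. By Hölder's inequality and claim 2, the term on $G^c$ and the term containing $1-W$ contribute at most $C\Lambda\sqrt{t+1}$.

On $G$ we have $W\le3/2$ and
$$
\|S-S'\|\le C\sum_{j\le t}\Delta_j(1+\|\xi_j\|),\qquad
|r-r'|\le\Big(\sum_{j\le t}\Delta_j^p\Big)^{1/p}.
$$
By claim 3 and Hölder's inequality, the remaining two terms contribute at most $C\Lambda(t+1)^{1/p'}$ and $C\Lambda\sqrt{t+1}$. Replacing $S$ and $S'$ by one gives the corresponding estimate for the expected rewards. Hence $\mathrm{Gap}_t\le C\Lambda$.

In case (a), $\Lambda\le\sum_{b\le B}\alpha_b\le C\sum_{j<t}\bar\rho^{\,t-j}\epsilon_j$. If $\gamma\rho<1$, take $\bar\rho<1/\gamma$. Discounted summation and Cauchy–Schwarz then give the bound $C_\gamma\sum_j\gamma^j\sqrt{j+1}\,\epsilon_j\le C_\gamma'\mathcal E$.

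In case (b), Young's convolution inequality gives $\Lambda^2\le C\sum_{j<t}\epsilon_j^2$. Now (13) follows from Cauchy–Schwarz and the identities
$$
\sum_t\gamma^t\sum_{j<t}\epsilon_j^2=\frac{\gamma\mathcal E^2}{(1-\gamma)^2},\qquad
\sum_t\gamma^t(t+1)=\frac1{(1-\gamma)^2}.\qquad∎
$$

Note that the corrections $K\delta_b$ occur only in the proof, and the policy is never modified. Unlike [1], the theorem needs a smooth simulator and regular rewards. Some reward regularity is unavoidable: a plant that rounds its state to a fine lattice has small error, yet the indicator of the lattice can detect it with certainty.

### D. The converse

A *bias plant* has $d_t^x=\epsilon e$ for a fixed unit vector $e$, and $d_t^y=d_t^o=0$. Thus $\mathcal E=\epsilon$. Let $\mathcal T_t$ be the supremum of $\epsilon^{-1}\|\nabla\mathbb E_Mr_t-\nabla\mathbb E_{\widehat M}r_t\|$ over $\epsilon>0$, all plants with $\|d_j\|\le\epsilon$, initial states and admissible rewards.

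A lower bound needs an actor that depends on its parameter. We require $A^{11}(m)=\partial\mu^1(m)/\partial\theta^1\ge c_0>0$ for all $m$. This holds for the scalar actors used in [1], which have a constant feature.

**Theorem 2 (Exact threshold).** *Under Assumptions 1 and 2 and $A^{11}\ge c_0$,*
$$
\max\Big\{1,\ \limsup_{t\to\infty}\mathcal T_t^{1/t}\Big\}=\max\{1,\rho\}.
$$
*If $\gamma\rho>1$, then $|J_M-J_{\widehat M}|/\epsilon$ and $\|\nabla J_M-\nabla J_{\widehat M}\|/\epsilon$ are unbounded over bias plants, initial states and admissible rewards.*

*If in addition $f$ is real-analytic and (6) holds for $p=1$, time-invariant stage rewards suffice. They have the form $\phi(x_t)$ for the return and $\phi(x_t)\sin(z_t^1-\mu^1(m_t))$ for the gradient, with $\theta$ frozen inside the reward.*

*Proof.* The upper bound on the rate is Theorem 1(a).

**Response to a bias.** Under the same inputs, the state of a bias plant is
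$$
x_t^\epsilon=x_t+\epsilon R_te+O(\epsilon^2),\qquad R_t=\sum_{j=1}^t\frac{\partial x_t}{\partial x_j},
$$
uniformly in $\mathbf z$ for fixed $t$. Put $b_t^\beta=\sup_{Z,e}\widehat{\mathbb E}_Z[R_te]_\beta$.

Let $R_{t-1}^+$ be the corresponding matrix for the run from time 1 to time $t$. Then $\Phi_t=(R_t-R_{t-1}^+)\,\partial_xf(x_0,z_0)$. The seminorm of the full run is at most that of the shortened run, since the first correction can be set to zero. Expanding in an orthonormal basis and using the Markov property gives
$$
\nu_1(t,\beta)\le n_xL\,(b_t^\beta+b_{t-1}^\beta).\tag{15}
$$
Hence $\limsup(b_t^1)^{1/t}\ge\rho$. Under (6), the same holds for $b_t^0$.

**Reduction of gradients to returns.** In the simulator and in every bias plant, $m_t$ is the same function of $(\omega_t,m_0,o_{<t})$. By (2), the factor $\sin(z_t^1-\mu^1(m_t))=\sin\xi_t^1$ is Lipschitz in $\omega_t$, uniformly in $t$. Multiplying an admissible reward by it therefore preserves admissibility up to a fixed scale. If the reward $\phi_t$ does not depend on $z_t$, then (3) gives
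$$
\partial_{\theta^1}\mathbb E_E\big[\phi_t\sin(z_t^1-\mu^1(m_t))\big]=\mathrm e^{-1/2}\,\mathbb E_E[\phi_tA^{11}(m_t)].\tag{16}
$$
For fixed $(\mathbf z,\mathbf o)$, the plant's density and its value of $A^{11}(m_t)$ converge to the simulator's as $\epsilon\to0$, again by (2). By Scheffé's lemma, the densities converge in $L^1$.

**General simulators.** Fix $Z_0$, $t$ and $e$. Let $\phi_t$ be the distance from $(\mathbf z,x_t)$ to the graph of $f^t(x_0,\cdot)$, truncated at one. This reward is admissible and vanishes in the simulator. In the plant, the nearest point of the graph is within $O(\epsilon)$, so Taylor expansion gives $\phi_t=\epsilon[R_te]_1+O(\epsilon^2)$.

It follows that $\epsilon^{-1}\mathbb E_M\phi_t\to\widehat{\mathbb E}_{Z_0}[R_te]_1$. By (16), $\mathcal T_t\ge c_1b_t^1$ with $c_1>0$ independent of $t$. Paying this reward only at time $t$ shows that the supremum of each discounted ratio is at least a fixed multiple of $\gamma^tb_t^1$. The first two assertions follow from (15).

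**Analytic simulators.** The map $\Psi=f^t(x_0,\cdot)$ has its maximal rank $s$ outside a null set. By the constant rank theorem, countably many open sets cover almost every $\mathbf z$, and $\Psi$ maps each of them submersively onto an embedded $s$-dimensional manifold. Choose finitely many compact subsets of these open sets whose union $\mathcal K'$ has probability arbitrarily close to one. Let $\mathcal K=\Psi(\mathcal K')$.

Two $s$-dimensional $C^1$ manifolds have the same tangent space at almost every common point, for $s$-dimensional measure. Submersions pull null sets back to null sets. Thus, for almost every $\mathbf z\in\mathcal K'$, every chosen manifold through $\Psi(\mathbf z)$ has tangent space $\operatorname{range}\mathcal C_t$. For such $\mathbf z$,
$$
\liminf_{\epsilon\to0}\epsilon^{-1}\operatorname{dist}(x_t^\epsilon,\mathcal K)\ge[R_te]_0.\tag{17}
$$

Take $\bar R\ge\sup\|R_t\|$ and $\phi(x)=-(\bar R\epsilon-\operatorname{dist}(x,\mathcal K))_+$, which is admissible for small $\epsilon$. At any time $j$, the quotient $(\phi(x_j^\epsilon)-\phi(x_j))/\epsilon$ is bounded by $\bar R$. It is nonnegative if $x_j\in\mathcal K$ and eventually zero otherwise. Since $|\phi|\le\bar R\epsilon$, the changes in the density and in $A^{11}$ contribute $o(\epsilon)$ at each time.

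Fatou's lemma, applied over signals and times, and (17) give
$$
\liminf_{\epsilon\to0}\frac{J_M-J_{\widehat M}}{\epsilon}\ge\gamma^t\,\widehat{\mathbb E}_{Z_0}\big[\mathbf 1_{\mathcal K'}[R_te]_0\big].
$$
By (16), the gradient satisfies the same bound up to a fixed positive factor. The supremum of the right side is $\gamma^tb_t^0$, which is unbounded in $t$ by (15). ∎

## IV. Analytic Simulators on an Operating Region

We now take the dynamics and squashed actor of [1], but allow singular noise:
$$
f(x,z)=f_0(x,\psi(z^u))+Q^{1/2}z^w,\qquad
\psi(z^u)=u_{\max}\odot\tanh(\Sigma^{1/2}z^u).
$$
Here $z=(z^u,z^w)$, the matrix $\Sigma\succ0$ is diagonal, $0\preceq Q\preceq LI$, and $f_0$ is real-analytic on the whole space.

Call $f_0$ *accessible from $x$* if, for some $j$ and some actions in the open action box, the Jacobian of the noise-free $j$-step state with respect to the actions has rank $n_x$. This is the usual rank condition for forward accessibility [13]. It concerns a single input sequence, and one actuator can suffice.

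Let $D$ be a bounded Borel operating region. In this section, $d_j$ is counted as zero unless $x_0,\dots,x_j\in D$. Its output components are also counted as zero unless $x_{j+1}\in D$.

**Theorem 3 (No exponential amplification).** *Suppose that $f_0$ is accessible from every point of $\overline D$, that $h,g$ are $L$-Lipschitz on $D\times\mathbb R^{n_z}$, and that Assumption 2 holds. Let each $r_t$ be admissible and vanish unless $x_0,\dots,x_t\in D$. Then the bounds of Theorem 1(b) hold, with $C$ depending only on $f_0,\psi,D,L,\lambda$ and the dimensions. In particular, (13) is uniform in $\theta$ and in $Q$, including $Q=0$.*

*Proof.* The dynamics after exit do not affect the rewards, so we may change them. Let $\chi_1$ be smooth, compactly supported and equal to one near $\overline D$. Let $\chi_2\ge0$ be smooth, vanish exactly on $\overline D$, and equal one outside a ball. Add $n_x$ zero-mean input coordinates $z^+$ and use
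$$
\widetilde f=\chi_1(x)f_0(x,\psi(z^u))+Q^{1/2}z^w+\chi_2(x)\tanh z^+ .
$$
Extend $h,g$ to Lipschitz maps, and let the plant follow $\widetilde f$ with the stopped errors. Both objectives are unchanged. Assumption 1 now holds with $X=\mathbb R^{n_x}$, uniformly in $Q$.

By compactness, the accessibility times $j(x)$ can be chosen at most some $k$ on $\overline D$. We claim that $N_{k,0}(x,\cdot)=0$ almost everywhere, for every $x$ and $Q$. It suffices that $\mathcal C_i$ be onto for some $i\le k$, since the perturbation can then be cancelled by time $i$.

If the run is outside $\overline D$ at a time $i<k$, the input $z^+$ makes $\mathcal C_{i+1}$ onto. Otherwise, the run and its Jacobian in the inputs $z^u$ agree with those of $f$. For $f$, the Gram determinant of this Jacobian at time $j(x)$ is analytic in the inputs and is nonzero at some point with $z^w=0$. It therefore vanishes only on a null set, which proves the claim.

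For $\beta>0$, the function $\mathbb E_0N_{k,\beta}^4$ is continuous in $(x,Q)$. It vanishes for $x$ outside a fixed ball, where $\partial_x\widetilde f=0$. By the claim, it decreases to zero as $\beta\downarrow0$, and Dini's theorem makes this convergence uniform. By (5), a single $\beta$ gives $\nu_2(k,\beta)\le1/2$ for all $Q$ and all controllers satisfying Assumption 2. Thus (7) holds with $p=2$ and a fixed $\bar\rho<1$, and Theorem 1(b) applies. ∎

**Proposition 2 (Accessibility is generic).** *Accessibility from every point of $\overline D$ is an open condition for $C^1$ convergence on compact sets. Every real-analytic $f_0$ belongs to an $(n_x+1)$-parameter affine family of analytic maps, almost all of which are accessible from every state.*

*Proof.* Openness follows from compactness and the persistence of a nonzero minor.

For the second assertion, choose $n_x+1$ action sequences of length $n_x$ whose first coordinates $u^1$ are all distinct. By Hermite interpolation, choose polynomials $P_i(u^1)$ equal to one on sequence $i$ and zero on the others, with zero derivative at all these points. Let $f_*(x,u)=(u^1,x^1,\dots,x^{n_x-1})$ and
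$$
f_{\mathbf c}=f_0+\sum_ic_iP_i(u^1)(f_*-f_0).
$$
Along sequence $i$, the map $f_{\mathbf c}$ agrees to first order with $(1-c_i)f_0+c_if_*$. Hence the determinant of the Jacobian of the final state in the first action coordinates is an analytic function $H_i(x,c_i)$, and $H_i(x,1)=\pm1$.

The analytic set $\{(x,\mathbf c):H_i(x,c_i)=0\text{ for all }i\}$ thus has countable fibers over $x$. Every real-analytic set is a countable union of analytic manifolds [14]. By the constant rank theorem, each of these manifolds has dimension at most $n_x$. Their projections to $\mathbf c\in\mathbb R^{n_x+1}$ are null. ∎

Theorem 3 covers rewards that taper to zero at the boundary. Abrupt termination also requires that the simulator not concentrate near $\partial D$. Suppose that, for some $l\ge1$ and all $s>0$,
$$
\mathbb E_{\widehat M}\Big[\Big(1+\sum_{i<j}\|\xi_i\|\Big)\,
\mathbf 1\{x_0,\dots,x_{j-1}\in D,\ \operatorname{dist}(x_j,\partial D)\le s\}\Big]\le Ls.\tag{18}
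$$
This is required for $j=l$ from every initial state, and for $1\le j<l$ from the given initial law.

**Corollary 1 (Hard termination).** *Let the system satisfy the hypotheses of Theorem 3 and (18), and suppose that the stopped errors satisfy $\|d_j\|\le\epsilon$. For the rewards $r_t\mathbf 1\{x_0,\dots,x_t\in D\}$, with $r_t$ any admissible rewards,*
$$
\|\nabla J_M-\nabla J_{\widehat M}\|\le C\epsilon\,(1-\gamma)^{-5/2}.
$$
*The constant is as in Theorem 3, except that it also depends on $l$.*

*Proof.* Use the modified system and the parameters from the proof of Theorem 3. If $\epsilon>\eta$, the bound follows from (3). Otherwise apply Lemma 1. Only the last term of (14) changes, and only when the two survival indicators differ.

In that case, at some time $1\le j\le t$ both runs have survived so far and exactly one exits. Then $\operatorname{dist}(x_j',\partial D)\le\|x_j-x_j'\|$. Put $j_0=\max\{j-l,0\}$ and $b=\lfloor j_0/k\rfloor$. Iterating (8) a bounded number of times shows that, on $G$,
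$$
\|x_j-x_j'\|\le s_j:=C\big(e_b\mathbf 1_{\{b<\sigma\}}+\epsilon\big).
$$
The variable $s_j$ is $\mathcal F_{bk}$-measurable, and it is deterministic when $j<l$. By (12) and $W_b\le3/2$ on $\{b<\sigma\}$, we have $\mathbb E's_j^2\le C\epsilon^2$.

Under $\mathbb P'(\cdot\mid\mathcal F_{bk})$, the primed trajectory is a simulator run. Split its score at times $j_0$ and $j$. The Markov property, (18) and Cauchy–Schwarz give
$$
\begin{aligned}
&\mathbb E'\big[\|S_t'\|\,\mathbf 1\{x_0',\dots,x_{j-1}'\in D,\ \operatorname{dist}(x_j',\partial D)\le s_j\}\big]\\
&\qquad\le C\,\mathbb E'\big[s_j(\|S_{j_0-1}'\|+\sqrt{t+1})\big]\le C\epsilon\sqrt{t+1},
\end{aligned}
$$
where $S_{-1}'=0$. Summing over $j$ adds $C\epsilon(t+1)^{3/2}$ to the gradient bound at time $t$. Discounted summation completes the proof. ∎

Note that these bounds have the same training consequences as the bound of [1]. The simulator gradient is an ascent direction for the plant whenever its norm exceeds the bound. Because $C$ is uniform in $\theta$, any random training output $\theta_\iota$ satisfies, under Theorem 3,
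$$
\mathbb E\|\nabla J_M(\theta_\iota)\|^2\le2\,\mathbb E\|\nabla J_{\widehat M}(\theta_\iota)\|^2+\frac{2C^2\,\mathbb E\,\mathcal E(\theta_\iota)^2}{(1-\gamma)^4}.
$$

## V. Examples

### A. Limits of the bounds

*The horizon exponent.* Let $f=x+z$, $x_0=0$ and $\mu_\theta=\tanh\theta$, so that $\rho_2=0$. For $\gamma\ge\mathrm e^{-1/2}$, take $r_t=\cos(wx_t)$ with $w^2=2\log(1/\gamma)$. A bias plant has $\mathbb E_Mr_t=\gamma^t\cos(wt(\tanh\theta+\epsilon))$. At $\theta=0$,
$$
\lim_{\epsilon\to0}\frac{|\nabla J_M-\nabla J_{\widehat M}|}{\epsilon}
=w^2\sum_tt^2\gamma^{2t}\sim\frac1{2(1-\gamma)^2}\qquad(\gamma\to1).
$$
The gradient exponent in Theorem 1(b) is therefore optimal.

*A dead zone.* Let $f=2x+b(z)$ and $\mu_\theta=\tanh\theta$, at $\theta=0$. If $b=\tanh$, then $\rho_2=0$ by Proposition 1. Thus (13) holds although trajectories with equal inputs separate like $2^t$.

Now let $b$ be smooth with bounded derivatives, with $b(0)=0$ and $b'$ vanishing exactly on $[-1,1]$. The system is still accessible. However, $N_{k,0}$ equals $2^k$ when all $k$ inputs lie in $[-1,1]$, and zero otherwise. Hence $\rho=2\Pr(|\xi|\le1)\approx1.37$, and linear transfer fails at $\gamma=0.95$.

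From $x_0=0$, the simulator runs responsible for this failure stay at the origin. The failure therefore persists when the graph-distance reward of Theorem 2 is multiplied by $\min_{j\le t}(1-|x_j|)_+$. Analyticity in Theorem 3 cannot be weakened to $C^\infty$.

*An exact estimator.* Let $f=2x+z$, $y_t=z_t$ and $m_{t+1}=2m_t+y_t$, with $m_0=x_0$ uniform on $[0,2\pi]$. Here $\rho=0$ and the estimator has zero error in the simulator. Take $\mu_\theta(m)=\tanh\theta\sin m$, for which (2) fails, and $r_t=\sin x_t\sin z_t$.

In a bias plant, $x_t-m_t=(2^t-1)\epsilon$. At $\theta=0$, the memory $m_t$ is uniform modulo $2\pi$, and (3) gives
$$
|\nabla J_M-\nabla J_{\widehat M}|=\frac1{2\sqrt{\mathrm e}}\sum_t\gamma^t\big[1-\cos((2^t-1)\epsilon)\big]
\ge\frac18\Big(\frac\epsilon4\Big)^{\log_2(1/\gamma)}
$$
for $0<\epsilon\le1$. To obtain the inequality, keep the first $t$ with $(2^t-1)\epsilon\ge1$, for which $(2^t-1)\epsilon<3$ and $2^t\le4/\epsilon$. At $\gamma=0.95$ the exponent is about $0.074$. If the estimator instead receives $z_t+\tau v_t$ for any fixed $\tau>0$, Assumption 2 holds and the linear bound (13) applies.

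### B. The pendulum

The nominal pendulum simulator of [1] has noise-free dynamics
$$
q^+=q+0.05\,\omega,\qquad \omega^+=\omega+0.05\,(9.81\sin q-0.1\,\omega+u).
$$
Its gate is a box, its initial state is uniform on a smaller box, and its initial memory is fixed. The two-step controllability matrix is triangular and nonsingular everywhere.

Condition (18) holds with $l=2$, uniformly in $Q$. Indeed, $q_2$ is affine in $u_0$ and $\omega_2$ is affine in $u_1$, with fixed nonzero slopes. The conditional density of each torque is bounded, even after multiplication by $1+|\xi^u|$, because $1/\psi'$ grows only exponentially. The case $j=1$ follows from the bounded initial density.

Suppose that the extended Kalman filter receives its noisy angle measurement and a dithered copy of the torque. Then (2) is void, and gates on the filter memory can be included in the admissible rewards. Corollary 1 gives a linear gradient bound that is uniform as $Q\to0$, with no stability assumption on the filter or the closed loop.

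## VI. Conclusion and Future Work

Policy-gradient transfer does not require process noise. The exploration noise of the policy absorbs the state errors that the inputs can cancel, and the remaining errors determine an exact threshold at $\gamma\rho=1$. For accessible analytic simulators on a bounded region, model error is amplified only polynomially in the horizon, provided that the estimator forgets its raw inputs or receives dithered ones. The critical case $\gamma\rho=1$ is not decided here. The constants depend on the exploration and dither levels and can grow rapidly with the controllability horizon $k$, so the results give rates and not numerical certificates. Computable constants, simulators with impacts and undithered nonlinear filters remain to be studied.
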